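# THE NUMBER AND STRUCTURE OF MINIMAL EULERIAN DIGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Eulerian digraph is minimal if deleting the arcs of any cycle disconnects it. We show that the number of minimal Eulerian digraphs on $n$ labeled vertices, parallel arcs allowed, is $\exp\big(\frac{2\sqrt2\,\pi}{9}n^{3/2}+O(n\log n)\big)$. Although recognizing them is coNP-complete, almost all are minimal for a trivial reason: every cycle contains a vertex of indegree 1. Both results rest on a decomposition theorem. This theorem also yields a sharp bound on carving width, and the exact maximum number of arcs of a simple minimal Eulerian digraph, which is $(2n/3)^{3/2}+O(\sqrt n)$. Finally, we show that the $O(\sqrt n)$-th power of every simple Eulerian digraph is Hamiltonian, which is the best possible order.

**Keywords:** Minimal Eulerian digraph, many-visits traveling salesman problem, asymptotic enumeration, integer partitions, carving width, spanning closed trail, bottleneck tour.

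## 1. Introduction

This paper concerns the following counting problem. A digraph, possibly with parallel arcs, is *Eulerian* if it is connected and *balanced*, meaning that each vertex has equal indegree and outdegree. We call the common value the *degree* of the vertex. An Eulerian digraph is *minimal* if no proper spanning subdigraph is Eulerian. What is the number $M(n)$ of minimal Eulerian digraphs on the vertices $1,\dots,n$, and what does a typical one look like? (Parallel arcs are not distinguished from one another.)

The question comes from the work of Cosmadakis and Papadimitriou [CP] on the many-visits traveling salesman problem. The first version of their algorithm solves one transportation problem for each minimal Eulerian digraph. Since minimality is coNP-complete [PY], they pass to degree sequences. They prove that a sequence of positive integers is the degree sequence of a minimal Eulerian digraph exactly when its largest entry is at most its number of 1's, and that there are $\exp\Theta(n\log n)$ such sequences. Later algorithms use spanning trees instead [BKMV, KLNSW]. To our knowledge, the digraphs themselves have never been counted.

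The closest subsequent work is by Colón and Urschel [CU]. It concerns *simple* digraphs, which have no loops or parallel arcs but may have cycles of length two. They show that a simple minimal Eulerian digraph has at most $(\sqrt2+o(1))n^{3/2}$ arcs, and they give examples with about $\frac12n^{3/2}$ arcs. (The upper bound also follows from the feedback arc set inequality of [HMSSY].) They also order the vertices of any simple Eulerian digraph cyclically so that each is within distance $O(\sqrt n\,(\log n)^{1.71})$ of the next, and they show that $\lfloor\sqrt n/2\rfloor$ does not always suffice.

We prove that
$$\log M(n)=\gamma n^{3/2}+O(n\log n),\qquad \gamma=\frac{2\sqrt2\,\pi}{9}=0.987\ldots$$
(Logarithms are natural.) Thus the digraphs vastly outnumber their degree sequences. For simple minimal Eulerian digraphs we find the maximum number of arcs exactly, for every $n\ge2$; the leading constant is $(2/3)^{3/2}=0.544\ldots$. We also remove the logarithmic factor from the bound on cyclic orders.

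Our approach is as follows. Call a vertex of degree 1 a *terminal*, and call an Eulerian digraph *basic* if every cycle contains a terminal. A basic digraph is minimal, since deleting a cycle isolates a vertex. The examples of both [CP] and [CU] are of this kind. The argument has three steps:

1. Every minimal Eulerian digraph that is not basic splits into two smaller minimal ones, along a cut whose size is bounded in terms of the number of terminals on either side.
2. A basic digraph with $t$ terminals is essentially an acyclic flow of value $t$. Each of the other $n-t$ vertices contributes roughly as many choices as there are partitions of the integer $t$, so that $t\approx n/3$ is best.
3. Since $n^{3/2}$ is strictly convex, digraphs that split are rare.

Section 2 proves the decomposition, and uses it to extend the degree bound of [CP] from single vertices to a whole tree of cuts. Section 3 contains the enumeration, and Section 4 treats simple digraphs.

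## 2. Decomposing Minimal Eulerian Digraphs

### 2.1 Free Cycles

Throughout, $G=(V,E)$ has $n\ge2$ vertices and $t$ terminals, and "minimal" means minimal Eulerian. Paths, cycles and trails are directed. A cycle repeats no vertex, a trail repeats no arc, and a path may be a single vertex. If $K$ is a set of arcs, $G-K$ is obtained by deleting these arcs and keeping all vertices.

The arcs of a balanced digraph can be partitioned into cycles. Hence an Eulerian digraph $G$ is minimal iff $G-C$ is disconnected for every cycle $C$. In particular, minimal digraphs have no loops. We write $d_G(U)$ for the number of arcs leaving $U\subseteq V$. In a balanced digraph this is also the number of arcs entering $U$.

A cycle or trail is *free* if it contains no terminal.

**Lemma 1:** Let $G$ be minimal, and let $H$ be a nonempty connected balanced subdigraph containing all terminals of $G$. Then $H=G$.

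**Proof:** Otherwise, take a counterexample $H$ with as many arcs as possible. The arcs outside $H$ can be partitioned into cycles. Since $G$ is connected, one of these cycles, $C$, meets $H$. By the choice of $H$ we have $H\cup C=G$. A vertex outside $H$ would lie only on $C$, and would therefore be a terminal. So $H$ is spanning, which contradicts the minimality of $G$. ∎

**Lemma 2:** Let $C$ be a free cycle of a minimal digraph $G$. Then $G-C$ has at least two components, and each of them meets $C$ and contains a terminal of $G$.

**Proof:** There are at least two components because $G$ is minimal, and each meets $C$ because $G$ is connected. Each has an arc, since the vertices of $C$ have degree at least 2. If one of them had no terminal, then the union of $C$ and the other components would contradict Lemma 1. ∎

### 2.2 A Splitting Theorem

Suppose that $V$ is partitioned into nonempty sets $V_1,V_2$, and that all arcs between them lie on one free cycle $C$. Let $r=d_G(V_1)\ge1$, and let $t_i$ be the number of terminals in $V_i$.

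The cycle $C$ makes $r$ *excursions* from $V_i$. Each starts at some $u\in V_i$, passes through vertices of the other side, and first returns to $V_i$ at some $v$. (If $r=1$ we may have $u=v$.) Take the subdigraph induced by $V_i$, and for each excursion add a *shortcut* arc $(u,v)$. Then subdivide one of the shortcuts by a new vertex $z_i$. Call the result $G_i$. We say that $G$ *splits* into $G_1$ and $G_2$.

The vertices of $V_i$ keep their degrees, so $G_i$ is balanced and has $t_i+1$ terminals. Together, $G_1$ and $G_2$ have two more vertices and two more arcs than $G$.

**Theorem 1:** Every minimal digraph $G$ that is not basic splits in such a way that

(a) $r\le\min(t_1,t_2)$;

(b) $G_1$ and $G_2$ are minimal;

(c) if $G$ is simple, then so are $G_1$ and $G_2$.

To prove this, choose a free cycle $C$ for which the number $c$ of components of $G-C$ is *as small as possible*. Let the components be $H_1,\dots,H_c$. Let $V_1$ be the vertex set of $H_1$, and let $V_2=V\setminus V_1$.

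A *run* of $H_j$ is a maximal subpath of $C$ all of whose vertices belong to $H_j$. Fix an Euler tour $W_j$ of each $H_j$. Removing the terminals of $G$ breaks $W_j$ into free trails, which we call its *pieces*. By Lemma 2 at least one terminal is removed, so the number of pieces is at most the number of terminals of $G$ in $H_j$.

**Lemma 3:** No piece of $W_j$ meets two different runs of $H_j$.

**Proof:** Suppose that a piece contains a trail $P$ from $u$ to $v$, where $u$ and $v$ lie in different runs. Let $Q$ be the part of $C$ from $u$ to $v$, and $Q'$ the part from $v$ to $u$. Then $K=P\cup Q'$ is a free closed trail, so it contains a free cycle $C'$.

Substituting $Q$ for $P$ in $W_j$ gives a closed trail of $G-K$ through all terminals of $G$ in $H_j$. Since $u$ and $v$ lie in different runs, $Q$ meets another component $H_k$. Moreover, all components other than $H_j$ are intact in $G-K$. Thus the terminals of $G$ lie in at most $c-1$ components of $G-K$, and hence in at most $c-1$ components of $G-C'$. By Lemma 2, $G-C'$ has no further components. This contradicts the choice of $C$. ∎

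**Lemma 4:** $G_1$ and $G_2$ are minimal.

**Proof:** The digraph $G_i$ consists of the components $H_j$ inside $V_i$, together with a cycle, obtained from $C$, that meets them all. So it is Eulerian.

Suppose that $G_i-D$ is connected for some cycle $D$. Then $D$ avoids the terminals of $G_i$, including $z_i$. Replace each shortcut on $D$ by its excursion. The interiors of the excursions are disjoint and free, so we obtain a free cycle $D'$ of $G$.

Make the same replacement in $G_i-D$, including the subdivided shortcut. This gives a connected subdigraph of $G-D'$ that contains $V_i$ and at least one vertex outside $V_i$. There are at most $c-1$ components $H_k$ outside $V_i$, and they are intact in $G-D'$. Hence $G-D'$ has at most $c-1$ components, again a contradiction. ∎

**Proof of Theorem 1:** Each run of $H_j$ meets some piece of $W_j$. By Lemma 3, the number of runs of $H_j$ is therefore at most the number of terminals in $H_j$. Now $H_1$ has exactly $r$ runs, so $r\le t_1$. Each of the $r$ excursions from $V_1$ contains a run of another component, so $r\le t_2$. This proves (a), and (b) is Lemma 4.

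For (c), only an unsubdivided shortcut $(u,v)$ could be a loop or a parallel arc. Such a shortcut exists only if $r\ge2$, and then $u$ and $v$ lie in different runs. In particular $u\ne v$. An arc $(u,v)$ of some $H_j$ would lie on a piece, contrary to Lemma 3. The only arc of $C$ leaving $u$ goes to the other side, and no other shortcut leaves $u$. So $G_i$ is simple. ∎

The cycle $C$ has at least $r$ vertices in $V_i$, none of them terminals. Thus a split as in Theorem 1 satisfies
$$|V_i|\ge t_i+r\ge 2r\ge2. \tag{1}$$
In particular, each $G_i$ has between 3 and $n-1$ vertices.

### 2.3 From Degrees to Cuts

A *carving* of $G$ is a tree of maximum degree at most 3 whose leaves are the vertices of $G$. Each edge of the tree divides $V$ into two sides $U$ and $V\setminus U$. The *width* of the carving is the largest of the values $d_G(U)$. (For balanced $G$ this is half the width, in the sense of [ST], for the underlying multigraph.)

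Every single vertex is a side of some tree edge. The next theorem therefore contains the bound of [CP] that all degrees are at most $t$. Bounds of a similar flavor are known for minimal directed Steiner networks [FM].

**Theorem 2:** A minimal digraph with $t$ terminals has a carving of width at most $t$.

**Proof:** We use induction on $n$. Suppose first that $G$ is basic. List the terminals first, and then the other vertices in topological order. Every arc entering a prefix $U$ of this list ends at a terminal, so $d_G(U)\le t$. All arcs entering a non-terminal $v$ come from the prefix preceding $v$, so $d_G(\{v\})\le t$ as well. Attach the vertices, in the order of the list, as leaves along a path. This gives the required carving.

Otherwise, split $G$ as in Theorem 1. Take carvings of $G_i$ of width at most $t_i+1$, and identify the leaves $z_1$ and $z_2$. Each edge of the new tree comes from the carving of some $G_i$, and has a side $U\subseteq V_i$.

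Consider the arcs leaving $U$ in $G$. Those that end in $V_i$ also leave $U$ in $G_i$. Each of the others starts an excursion. If that excursion corresponds to $z_i$, then the arc into $z_i$ leaves $U$ in $G_i$. There are only $r-1$ other excursions, so
$$d_G(U)\le d_{G_i}(U)+r-1\le t_i+r\le t_1+t_2=t.\qquad ∎$$

The bound is attained for every $t\ge2$ by $t$ cycles of length two sharing one vertex. It also shows that the hardness result of [PY] requires many terminals.

**Corollary 1:** Whether an Eulerian digraph with $t\ge2$ terminals is minimal can be decided in time $2^{O(t\log t)}n$, after reading the input.

**Proof:** Suppose $G$ has a carving of width at most $t$, and route each arc along the tree path between its ends. At most $3t$ routes meet any tree node. The ends of these arcs form the bags of a tree decomposition, so the treewidth is less than $6t$.

The algorithm of [BDDFLP] takes time $2^{O(k)}n$, and either finds a tree decomposition of width at most $5k+4$ or reports that the treewidth exceeds $k$. We run it with $k=6t$. We reject if it finds no decomposition, or if some degree exceeds $t$.

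Otherwise, we search for a proper spanning Eulerian subdigraph by the usual dynamic programming over the bags. A state records the imbalance of each vertex of the bag (between $-t$ and $t$), the partition of the bag into components, and whether some arc has been omitted. There are $2^{O(t\log t)}$ states. ∎

## 3. Counting Minimal Eulerian Digraphs

### 3.1 Preliminaries

Let $B(n)$ be the number of basic digraphs on $\{1,\dots,n\}$, and let $B(n,t)$ be the number of those with $t$ terminals.

Given such a digraph, put $m=n-t$ and number the non-terminals $1,\dots,m$ in topological order. For $i<j$, let $x_{ij}$ be the number of arcs from $i$ to $j$. Removing the terminals from an Euler tour partitions these arcs into at most $t$ increasing paths. Therefore
$$\Lambda(x):=\sum_{i<j}(j-i)\,x_{ij}\le tm. \tag{2}$$
The digraph is determined by the array $x$, the numbering, and the predecessor and successor of each terminal. For given $t$, each array thus accounts for at most $n^{3n}$ digraphs.

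We shall also need the function $f(t)=(n-t)\sqrt t$. It satisfies $f'(n/3)=0$, and $f''\le-1/\sqrt n$ on $(0,n]$. Hence
$$f(t)\le 2(n/3)^{3/2}-\frac{(t-n/3)^2}{2\sqrt n}. \tag{3}$$
Note that $\pi\sqrt{2/3}\cdot2(n/3)^{3/2}=\gamma n^{3/2}$.

Finally, we use three standard integrals, all with decreasing integrands:
$$\int_0^\infty-\log(1-e^{-y})\,dy=\int_0^\infty\frac{y\,dy}{e^y-1}=\frac{\pi^2}{6},\qquad \int_0^\infty\frac{dy}{\sqrt{e^y-1}}=\pi. \tag{4}$$

### 3.2 Basic Digraphs

Integer flows on the complete acyclic digraph are counted by Kostant's partition function. Its logarithmic growth in our range is determined, with an unspecified constant, in [BBM], and entropy bounds are given in [LM]. We need the constant and an error term, so we calculate directly. The lower bound uses independent geometric variables, as in the theory of random partitions [Fr].

**Proposition 1:**

(a) $B(n,t)\le n^{3n}\exp\big(\pi(n-t)\sqrt{2t/3}\big)$.

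(b) $\log B(n)=\gamma n^{3/2}+O(n\log n)$.

**Proof:**

(a) For any $\beta>0$, the number of arrays satisfying (2) is at most
$$e^{\beta tm}\sum_x e^{-\beta\Lambda(x)}\le e^{\beta tm}\prod_{k\ge1}(1-e^{-\beta k})^{-m}\le\exp\Big(\beta tm+\frac{\pi^2m}{6\beta}\Big).$$
Take $\beta=\pi/\sqrt{6t}$.

(b) The upper bound follows from (a) and (3). For the lower bound, let $n$ be large and put
$$t=\lfloor n/3\rfloor,\qquad m=n-t,\qquad s=t-2\sqrt n\log n,\qquad \beta=\pi/\sqrt{6s}.$$
Let $\mu_k=1/(e^{\beta k}-1)$ and $w_k=-\log(1-e^{-\beta k})$. Comparing sums over $k\ge2$ with integrals, and using (4), we get
$$s-\frac2\beta\le\sum k\mu_k\le s,\qquad \sum w_k\ge\beta s-O(\log n),$$
$$\sum kw_k=O(n),\qquad \sum k^2\mu_k(1+\mu_k)=O(n^{3/2}).$$

For each pair $1\le i<j\le m$ with $k=j-i\ge2$, choose $x_{ij}$ independently, with
$$\Pr[x_{ij}=\ell]=(1-e^{-\beta k})e^{-\beta k\ell},\qquad \ell=0,1,2,\dots$$
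This variable has mean $\mu_k$ and variance $\mu_k(1+\mu_k)$. Set $x_{i,i+1}=0$. An outcome $x$ has probability $e^{-\beta\Lambda(x)}/Z$, where
$$\log Z=\sum_{k=2}^{m-1}(m-k)w_k\ge\sum_{k\ge2}(m-k)w_k\ge\beta sm-O(n\log n).$$
In the same way $\mathbb E\Lambda\ge sm-O(n^{3/2})$, while the variance of $\Lambda$ is $O(n^{5/2})$. By Chebyshev's inequality, $\Lambda\ge\mathbb E\Lambda-n^{3/2}$ with probability $1-o(1)$.

For $1\le p<m$, let $y_p=\sum_{i\le p<j}x_{ij}$. This sum has at most $k$ terms with $j-i=k$. For such a term, with $k\geq 2$, we have $\beta\mu_k\le1/k\le1/2$, and so
$$\log\mathbb E(1+\beta)^{x_{ij}}=-\log(1-\beta\mu_k)\le\beta\mu_k+k^{-2}.$$
Hence $\log\mathbb E(1+\beta)^{y_p}\le\beta s+\log n$. Since $\beta>2/\sqrt n$ and $t\beta^2=O(1)$, Markov's inequality gives
$$\Pr[y_p\ge t]\le\exp\big(-\beta(t-s)+\log n+t\beta^2/2\big)=O(n^{-3}).$$

Call $x$ *good* if $\Lambda(x)\ge\mathbb E\Lambda-n^{3/2}$ and $y_p<t$ for all $p$. The good outcomes have total probability at least $1/2$, and each has probability at most $\exp(-2\beta sm+O(n\log n))$. So their number is at least
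$$\exp\big(\pi m\sqrt{2s/3}-O(n\log n)\big)=\exp\big(\gamma n^{3/2}-O(n\log n)\big).$$

From a good outcome we build a digraph. Take $x_{ij}$ copies of each arc $(i,j)$ with $j-i\ge2$, and $t-y_p\ge1$ copies of each arc $(p,p+1)$. Exactly $t$ arcs now go from $\{1,\dots,p\}$ to $\{p+1,\dots,m\}$ for each $p<m$, so we have a flow of value $t$ from 1 to $m$. For each of the $t$ remaining vertices $v$, add the arcs $(m,v)$ and $(v,1)$. The result is Eulerian and basic, and different outcomes give different digraphs. ∎

The error term in (b) is too large for comparing $B(n)$ with $B(n+1)$. This needs a separate argument.

**Lemma 5:** $B(n+1)\ge e^{\sqrt n/100}B(n)$ for large enough $n$.

**Proof:** We first count the arrays that satisfy (2) and have at most $n^{3/2}/50$ nonzero entries. Put $\beta=1/(4\sqrt n)$ and $\theta=10^{-4}$. Give an array with $q$ nonzero entries the weight $\theta^qe^{-\beta\Lambda(x)}$. By (4) and the inequality $\log(1+y)\le\sqrt y$, the total weight of all arrays is at most
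$$\prod_{k\ge1}\Big(1+\frac{\theta}{e^{\beta k}-1}\Big)^n\le\exp\big(\pi n\sqrt\theta/\beta\big).$$
Each array being counted has weight at least $\theta^{n^{3/2}/50}e^{-\beta n^2}$. So their number is at most
$$\exp\Big(\Big(\frac{\pi}{25}+\frac{\log10^4}{50}+\frac14\Big)n^{3/2}\Big)\le\exp(0.6\,n^{3/2}).$$
Since $\gamma>0.6$, Proposition 1 shows that for large $n$ at least half of the basic digraphs have more than $n^{3/2}/50$ pairwise non-parallel arcs. In each such digraph $G$, fix a vertex $v$ with at least $\sqrt n/50$ distinct predecessors.

Choose a nonempty set $U$ of these predecessors. For each $u\in U$, replace one arc $(u,v)$ by the arcs $(u,n+1)$ and $(n+1,v)$. The new digraph is Eulerian, and the old vertices keep their degrees. Any of its cycles becomes a cycle of $G$ when $n+1$ is bypassed, so it is basic. The vertex $v$ is the only successor of $n+1$, so both $G$ and $U$ can be recovered. Hence $B(n+1)\ge\frac12(2^{\sqrt n/50}-1)B(n)$, which suffices. ∎

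**Lemma 6:** There is a $\delta>0$ such that, for large enough $n$ and all $2\le k\le n/2$,
$$n^{4k}\,B(k+1)\,B(n-k+1)\le e^{-\delta k\sqrt n}\,B(n).$$

**Proof:** Since $n^{4k}=e^{o(k\sqrt n)}$, we may ignore this factor. Applying Lemma 5 a total of $k-1$ times gives
$$\log B(n)-\log B(n-k+1)\ge(k-1)\sqrt{n/2}\,/100\ge k\sqrt n/300.$$
By Proposition 1, $\log B(k+1)=O(k^{3/2})$. So there is a constant $\eta\in(0,1/2)$ such that $\log B(k+1)\le k\sqrt n/600$ whenever $k\le\eta n$. This settles the case $k\le\eta n$.

For $\alpha=k/n\in[\eta,1/2]$, Proposition 1 gives
$$\log\frac{B(n)}{B(k+1)B(n-k+1)}=\gamma n^{3/2}\big(1-\alpha^{3/2}-(1-\alpha)^{3/2}\big)+O(n\log n).$$
The factor in parentheses is bounded below by a positive constant on this interval. ∎

### 3.3 The General Case

**Theorem 3:** $\log M(n)=\frac{2\sqrt2\,\pi}{9}\,n^{3/2}+O(n\log n)$. Moreover, all but a fraction $e^{-\Omega(\sqrt n)}$ of the minimal digraphs on $\{1,\dots,n\}$ are basic and have $n/3+O(n^{3/4}\sqrt{\log n})$ terminals.

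**Proof:** Let $G$ be minimal and not basic. Split it as in Theorem 1, and let $k$ be the size of the smaller side. We record:

1. the smaller side, for which there are at most $n^k$ choices;
2. the $2r$ arcs between the sides, in their order along $C$; as $2r\le k$ by (1), there are at most $kn^{2k}\le n^{3k}$ choices;
3. the digraphs $G_1$ and $G_2$, each relabeled in increasing order with $z_i$ last.

The list in item 2 identifies the shortcuts, so these data determine $G$. Consequently
$$M(n)\le B(n)+\sum_{2\le k\le n/2}n^{4k}M(k+1)M(n-k+1).$$
Put $\rho(n)=M(n)/B(n)\ge1$. By Lemma 6, there is an $n_0$ such that for $n\ge n_0$
$$\rho(n)\le1+\sum_{2\le k\le n/2}e^{-\delta k\sqrt n}\rho(k+1)\rho(n-k+1). \tag{5}$$
We may also assume that $\sum_{k\ge2}e^{-\delta k\sqrt n}\le1/2$ for $n\ge n_0$.

We use (5) twice. First, choose a constant $R\ge2$ with $\rho(n)\le R^{n-2}$ for $3\le n<n_0$. By induction this holds for all $n\ge3$, because the right side of (5) is at most $1+R^{n-2}/2$.

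Second, apply this bound to the factor $\rho(k+1)$ alone. For large $n$ we obtain
$$\rho(n)\le1+\Big(\max_{j<n}\rho(j)\Big)\sum_{k\ge2}\big(Re^{-\delta\sqrt n}\big)^k\le1+e^{-\delta\sqrt n}\max_{j<n}\rho(j).$$
It follows that $\rho$ is bounded, and then that $\rho(n)=1+O(e^{-\delta\sqrt n})$. With Proposition 1(b), this gives the formula for $M(n)$ and the claim that almost all minimal digraphs are basic.

Finally, let $K$ be a sufficiently large constant. By Proposition 1 and (3), the sum of $B(n,t)$ over all $t$ with $|t-n/3|>Kn^{3/4}\sqrt{\log n}$ is at most $e^{-n}B(n)$. ∎

## 4. Simple Digraphs

With parallel arcs allowed, the characterization of degree sequences in [CP] shows that the largest minimal digraph has $\lfloor(n+1)^2/4\rfloor$ arcs. We now solve the corresponding problem for simple digraphs.

### 4.1 Unions of Paths

For $m,t\ge1$, let $h(m,t)$ be the largest number of arcs in a simple acyclic digraph on $m$ vertices whose arcs can be partitioned into at most $t$ paths. For integers $L\ge1$, define
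$$\tau(m,L)=\sum_{k\ge1}\max(m-kL,\,0).$$
This is the number of pairs of distinct elements of $\{1,\dots,m\}$ that are congruent modulo $L$. So $\tau(m,L)=\sum_i\binom{m_i}{2}$, where $m_1,\dots,m_L$ are the sizes of the residue classes. These sizes differ by at most 1, and hence
$$0\le\tau(m,L)-\Big(\frac{m^2}{2L}-\frac m2\Big)\le\frac L8. \tag{6}$$

**Proposition 2:** $h(m,t)=\min_{L\ge1}\,[(L-1)t+\tau(m,L)]$. This number of arcs is attained by $t$ paths, one of which contains all $m$ vertices.

**Proof:** The upper bound follows the argument of [CU, Proposition 1.2]. Divide a topological order into intervals of sizes $m_1,\dots,m_L$. At most $\tau(m,L)$ arcs lie inside intervals, and each path has at most $L-1$ other arcs.

For the lower bound, consider the maximal paths $i,\,i+k,\,i+2k,\dots$ in $\{1,\dots,m\}$, for all $k\ge1$ and $1\le i\le\min(k,m)$. They are pairwise arc-disjoint. Choose the $t$ longest, including the one with $k=1$, and let $L-1$ be the length of the shortest path chosen.

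A chosen path of length $\ell$ has $\ell-(L-1)$ subpaths of length $L$, and a path that is not chosen has none. The number of subpaths of length $L$ with step $k$ is $\max(m-kL,0)$. So the chosen paths have $(L-1)t+\tau(m,L)$ arcs in all. ∎

Take $L=\lceil m/\sqrt{2t}\,\rceil$, and bound the sum defining $\tau(m,L)$ by the corresponding integral $m^2/2L$. This recovers the estimate of [CU]:
$$h(m,t)\le m\sqrt{2t}. \tag{7}$$

### 4.2 The Maximum Number of Arcs

**Theorem 4:** For every $n\ge2$, the largest number of arcs in a simple minimal digraph on $n$ vertices is
$$A(n)=\max_{1\le t<n}\ \min_{L\ge1}\ \big[(L+1)t+\tau(n-t,L)\big].$$
Furthermore, $A(n)=(2n/3)^{3/2}+O(\sqrt n)$.

**Proof:** By Proposition 2, $A(n)=\max_t\,[2t+h(n-t,t)]$. To attain this value, take the $t$ paths of Proposition 2 and close each into a cycle through a new vertex. The resulting digraph is simple and basic.

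For the upper bound, we first show that
$$A(n_1)+A(n_2)-2\le A(n_1+n_2-2). \tag{8}$$
Write $A(n_i)=2t_i+h(m_i,t_i)$ with $m_i+t_i=n_i$, and take the two path systems of Proposition 2. Identify the end of the spanning path of the first with the start of the spanning path of the second, and join these two paths. This shows that
$$h(m_1+m_2-1,\;t_1+t_2-1)\ge h(m_1,t_1)+h(m_2,t_2),$$
and (8) follows.

Now let $G$ be simple and minimal. We use induction on $n$, and distinguish three cases:

1. All vertices are terminals. Then $G$ has $n=2+h(n-1,1)\le A(n)$ arcs.
2. $G$ is basic and $t<n$. At most $2t$ arcs meet the terminals. As in Subsection 3.1, the others form at most $t$ paths in an acyclic digraph. So $G$ has at most $2t+h(n-t,t)\le A(n)$ arcs.
3. $G$ is not basic. By Theorem 1 it splits into smaller simple minimal digraphs on $n_1$ and $n_2$ vertices, with $n_1+n_2-2=n$. So $G$ has at most $A(n_1)+A(n_2)-2\le A(n)$ arcs.

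It remains to estimate $A(n)$. Put $m=n-t$. For every $L$,
$$Lt+\frac{m^2}{2L}=m\sqrt{2t}+\frac tL\Big(L-\frac m{\sqrt{2t}}\Big)^2.$$
Let $L_0=\lceil m/\sqrt{2t}\,\rceil$. Then (6) gives
$$0\le 2t+h(m,t)-\Big(\sqrt2\,f(t)+\frac32\Big(t-\frac n3\Big)\Big)\le\frac t{L_0}+\frac{L_0}8.$$
Taking $t=\lfloor n/3\rfloor$ shows that $A(n)\ge(2n/3)^{3/2}-O(1)$.

The rightmost expression is always $O(n)$. So by (3), for large $n$ the maximizing $t$ lies in $[n/6,n/2]$, where that expression is $O(\sqrt n)$. Writing $y=t-n/3$ and using (3) again,
$$A(n)\le(2n/3)^{3/2}-\frac{y^2}{\sqrt{2n}}+\frac{3y}2+O(\sqrt n)\le(2n/3)^{3/2}+O(\sqrt n).\qquad ∎$$

Equivalently, every simple Eulerian digraph on $n\geq 2$ vertices has a closed trail through all vertices with at most $A(n)$ arcs, and this bound is attained for every $n$. The formula gives $A(n)=2n-2$ for $2\le n\le9$, and $A(10)=19$.

### 4.3 Bottleneck Tours

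We now consider the longest step of a tour. The *$k$-th power* of $G$ has an arc $(u,v)$ whenever $u\ne v$ and $G$ has a path of length at most $k$ from $u$ to $v$. The proof below combines (7) with the technique of [AKS] for shortcutting an Euler tour by Hall's theorem.

**Theorem 5:** If $G$ is a simple Eulerian digraph on $n\ge2$ vertices, then its $\lfloor4\sqrt n+5\rfloor$-th power is Hamiltonian.

**Proof:** We may assume that $G$ is minimal. Let $T$ be the arc set of a spanning tree of the underlying multigraph. As observed in [CU], minimality makes $G-T$ acyclic.

Write an Euler tour as $v_0,v_1,\dots,v_{|E|}=v_0$, where $v_0$ is a terminal. Let $b=\lceil2\sqrt n\,\rceil+2$. Divide the positions $1,\dots,|E|-1$ into consecutive *blocks* of $b$ positions, with fewer than $b$ left over at the end. The blocks are arc-disjoint trails of $b-1$ arcs each, and none contains $v_0$.

We claim that one can choose a vertex from each block so that the chosen vertices are distinct. If not, take a smallest family of blocks violating Hall's condition. It consists of $N+1$ blocks covering exactly $N$ vertices, for some $1\le N\le n$. At most $N-1$ of their arcs belong to $T$. Deleting these arcs leaves at most $2N$ paths in a simple acyclic digraph on $N$ vertices. By (7),
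$$(N+1)(b-1)\le N-1+2N^{3/2}.$$
This gives $b<2\sqrt N+2$, a contradiction.

Mark position 0, a position of the chosen vertex in each block, and one position of every remaining vertex. Each vertex is marked exactly once. Cyclically consecutive marks are at most $2b-1<4\sqrt n+5$ positions apart. ∎

By [CU, Example 2.2], for infinitely many $n$ there is a simple Eulerian digraph whose $\lfloor\sqrt n/2\rfloor$-th power is not Hamiltonian. So the order $\sqrt n$ cannot be improved.

## 5. Discussion

Theorem 3 gives a second reason for the passage to degree sequences in [CP]. Even with a free test for minimality, listing the minimal Eulerian digraphs would take $\exp\Theta(n^{3/2})$ steps. The hardness of that test is in fact atypical: almost every minimal digraph is certified by deleting its terminals and sorting the rest topologically.

Several questions remain open. We have not determined the term of order $n\log n$ in $\log M(n)$, nor the best constant in Theorem 5. We have not counted the simple minimal digraphs, although Theorem 1(c) suggests a route. Finally, the carving that we construct for a basic digraph comes from a linear order. It would be interesting to know whether every minimal digraph with $t$ terminals has a vertex order in which at most $t$ arcs leave each prefix.
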